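\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Linear programming bounds for photon loss: the $E_8$ and Leech GKP codes have the optimal weak-loss exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well any quantum code on $n$ oscillator modes can protect a $K$-dimensional system against amplitude damping when its energy is unrestricted. We construct a linear program in quantum weight enumerators that bounds the infidelity of every encoder and decoder from below, with no dependence on the energy. For fixed $n$, $K\ge2$ and bath temperature, the least infidelity is positive and decays as $\exp(-\Theta(1/\gamma))$ as the loss probability $\gamma$ tends to zero. For $n=4$ and $n=12$, with $K=q^n$ and $q\ge2$ any integer, we determine it up to a factor polynomial in $\gamma$. In these cases the Gottesman--Kitaev--Preskill (GKP) codes of the $E_8$ and Leech lattices have the best exponent among all codes. For one mode, the best exponent exceeds that of the hexagonal GKP code by less than $1.7\%$ for every $K\ge2$, and by less than $0.01\%$ for every $K\ge5$.
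\end{abstract}

\section{Introduction}

Linear programs in the Shor--Laflamme weight enumerators \cite{SL} limit the distance of a quantum code. For a specific noise process, the quantity of interest is instead the fidelity after the best recovery. Ouyang and Lai \cite{OL} set out to bring linear programming to this setting, with amplitude damping as their main example. They attached enumerators $A$ and $B$ to the Kraus operators of a channel, measured the failure of the Knill--Laflamme conditions by $B-A$, and linked the two through an auxiliary enumerator. Their constraints test error detection, and leave the optimal fidelity undetermined. For example, the code spanned by $|01\>$ and $|10\>$ has $B=A$ but cannot correct a decay.

The question is especially basic for oscillators, where amplitude damping is photon loss. A single mode has infinite dimension, so counting dimensions does not rule out codes whose infidelity tends to zero as their energy grows. The leading candidates for optimal codes are the lattice codes of Gottesman, Kitaev and Preskill (GKP) \cite{GKP,HP}. They outperform other standard families over a wide range of loss rates \cite{Albert}, and numerical optimization over single-mode codes converges to the hexagonal GKP code \cite{Noh}. Zheng \emph{et al.} \cite{Zheng} expressed their infinite-energy performance under pure loss through a theta series.

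Existing converse results do not decide whether other codes do better. The strong converse for pure loss \cite{Wilde} allows unbounded energy, but concerns many modes at rates above capacity. The closest work to ours is that of Burchards \cite{Bur}. He derived a MacWilliams identity for displacement operators and a quantum version of the Cohn--Elkies sphere-packing bound \cite{CE}, and argued from the functions of \cite{Via,CKMRV} that the $E_8$ and Leech GKP codes have optimal distance. His distance is defined through the enumerators themselves, and his bounds are not bounds on the fidelity under loss.

In this paper we obtain linear programming bounds on the fidelity, and show that they can be exponentially tight. Consider loss with probability $\gamma$ into a bath with a fixed mean photon number $N\ge0$, and put
\begin{equation}\label{eq:lambda}
\lambda=\frac{\gamma}{1-\gamma}\big(\sqrt{N+1}+\sqrt N\big)^2 .
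\end{equation}
Let $\eps^*(n,K)$ be the infimum of the entanglement infidelity over all encoders and decoders of a $K$-dimensional system in $n$ modes. These may depend on $\gamma$ and use any energy. Our main result is that for every integer $q\ge2$, as $\gamma\to0$,
\begin{equation}\label{eq:main}
\ln\frac1{\eps^*(4,q^4)}=\frac{2\pi}{q\lambda}+O\Big(\ln\frac1\gamma\Big),\qquad
\ln\frac1{\eps^*(12,q^{12})}=\frac{4\pi}{q\lambda}+O\Big(\ln\frac1\gamma\Big).
\end{equation}
The $E_8$ and Leech GKP codes attain these exponents. For one mode, we show that the hexagonal exponent $2\pi/(\sqrt3K)$ is within $1.7\%$ of optimal for $K\ge2$, and within $0.01\%$ for $K\ge5$. For all $n$ and $K\ge2$, we show that $\eps^*(n,K)>0$ and that its exponent has order $nK^{-1/n}$.

Two obstacles separate the MacWilliams identity from these results. First, a small infidelity controls $B-A$ only up to an additive error, while the total mass of both enumerators can be arbitrarily small at high energy. We therefore let the environment measure a small part of the lost light, and average the enumerators of the conditional states. These auxiliary enumerators obey a lower bound that is the same for every code. Second, codes may be degenerate. A sphere-packing function then gives a valid bound only if it satisfies a further inequality against its own Fourier transform. We prove this inequality for the functions that we use.

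This paper is organized as follows. Sec.~\ref{sec:prelim} fixes notation. Sec.~\ref{sec:enum} relates weight enumerators to the infidelity, and Sec.~\ref{sec:aux} introduces the auxiliary enumerators. Sec.~\ref{sec:lp} gives the linear program, and Sec.~\ref{sec:gkp} bounds the infidelity of GKP codes. Sec.~\ref{sec:app} proves the results above, and Sec.~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Displacement operators}
The state space of $n$ modes is $\mathcal H=L^2(\mathbb R^n)$. For $x=(x',x'')\in\mathbb R^{2n}$, let
\[(D(x)\psi)(s)=e^{2\pi i\,x''\cdot(s-x'/2)}\psi(s-x').\]
Then $D(x)D(y)=e^{2\pi i[x,y]}D(y)D(x)$, where $[x,y]=x''\cdot y'-x'\cdot y''$. The vacuum satisfies $\<0|D(x)|0\>=e^{-\pi|x|^2/2}$, and $|z\>=D(z)|0\>$ is a coherent state. We use the standard identities \cite{Folland}
\begin{align}
\tr(X^\dagger Y)&=\int\overline{\tr(XD(y))}\,\tr(YD(y))\,dy,\label{eq:parseval}\\
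\int e^{2\pi i[y,z]}|z\>\<z|\,dz&=e^{-\pi|y|^2/2}D(y),\label{eq:coherent}
\end{align}
where $X$ and $Y$ are of trace class.

Let $\tau_N$ be the thermal state with mean photon number $N$ in each mode, and let $\nu(N)=(\sqrt{N+1}-\sqrt N)^2$. The operator $\sqrt{\tau_N}$ is proportional to another thermal state, so \eqref{eq:parseval} gives
\begin{equation}\label{eq:thermal}
\tr\big(\sqrt{\tau_N}D(x)\sqrt{\tau_N}D(x)^\dagger\big)=e^{-\pi\nu(N)|x|^2}.
\end{equation}
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity.

\subsection{The loss channel}
Let $0<\gamma<1$ and $\eta=1-\gamma$. The channel $\cL_{\gamma,N}$ mixes the $n$ modes with $n$ bath modes in the state $\tau_N$, using a beam splitter $U$ such that
\begin{equation}\label{eq:bs}
U^\dagger\big(D(x)\otimes D(y)\big)U=D(\sqrt\eta\,x+\sqrt\gamma\,y)\otimes D(\sqrt\gamma\,x-\sqrt\eta\,y).
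\end{equation}
The first output goes to the decoder, and the second goes to the environment. Pure loss is the case $N=0$. In this notation, \eqref{eq:lambda} reads $1/\lambda=\eta\,\nu(N)/\gamma$.

\subsection{Quantum codes}
Let $K\ge2$, and let $\Phi$ be a maximally entangled state of $\mathbb C^K$ and a reference system $R=\mathbb C^K$. We use the same letter for a unit vector and its projector. A code is a pair of channels, an encoder $\mathcal E$ from $\mathbb C^K$ to $\mathcal H$ and a decoder $\mathcal D$ from $\mathcal H$ to $\mathbb C^K$. Its infidelity is
\[1-\<\Phi|(\mathrm{id}\otimes\mathcal D\circ\cL_{\gamma,N}\circ\mathcal E)(\Phi)|\Phi\>,\]
and $\eps^*(n,K)$ is the infimum over all codes. For fixed $N$, the lower and upper weak-loss exponents are
\[\underline\kappa(n,K)=\liminf_{\gamma\to0}\lambda\ln\frac1{\eps^*(n,K)},\qquad
\overline\kappa(n,K)=\limsup_{\gamma\to0}\lambda\ln\frac1{\eps^*(n,K)}.\]

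We say that a unit vector $\Psi\in R\otimes\mathcal H$ \emph{has error $\eps$} for a channel $\cL$ if $\<\Phi|(\mathrm{id}\otimes\mathcal D\circ\cL)(\Psi)|\Phi\>\ge1-\eps$ for some decoder $\mathcal D$. The state $(\mathrm{id}\otimes\mathcal E)(\Phi)$ is a mixture of pure states. Hence every code of infidelity $\eps$ yields a vector with error $\eps$.

\subsection{Lattices and Cohn--Elkies functions}
A lattice in $\mathbb R^{2n}$ is \emph{symplectic} if it is the image of $\mathbb Z^{2n}$ under a linear map that preserves $[\cdot,\cdot]$. Scaled to covolume one, the hexagonal, $E_8$ and Leech lattices are isometric to symplectic lattices. Their squared minimum distances are $2/\sqrt3$, $2$ and $4$. For every $n$, some symplectic lattice has squared minimum distance at least $n/(\pi e)$. These facts are in \cite{BS} and its appendix by Conway and Sloane.

Our Fourier transform is $\hat f(y)=\int f(x)e^{-2\pi i x\cdot y}dx$. A \emph{Cohn--Elkies function of radius $r$} is a real radial Schwartz function $g$ on $\mathbb R^{2n}$ such that $g(0)=\hat g(0)=1$, $\hat g\ge0$, and $g(x)\le0$ for $|x|\ge r$.

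\section{Quantum weight enumerators for photon loss}\label{sec:enum}

For a unit vector $\Psi\in R\otimes\mathcal H$, let $\rho=\tr_R\Psi$, and let $M(x)=\tr_{\mathcal H}[(I\otimes D(x))\Psi]$, a $K\times K$ matrix. Define
\[A(x)=|\tr M(x)|^2=|\tr(\rho D(x))|^2,\qquad
B(x)=K\|M(x)\|_2^2=K\tr\big(\rho D(x)\rho D(x)^\dagger\big).\]
When $\rho$ is a normalized code projector, these are the summands of the Shor--Laflamme enumerators, with displacements in place of Pauli operators. As in \cite[Lemma 1]{OL}, orthogonal projection onto the identity gives
\begin{equation}\label{eq:BA}
B(x)-A(x)=K\min_{c\in\mathbb C}\|M(x)-cI\|_2^2\ge0 .
\end{equation}
The next lemma is the MacWilliams identity of \cite{Bur}.

\begin{lemma}\label{lem:mw}
For every radial Schwartz function $f$, we have $\int fB=K\int\hat fA$.
\end{lemma}
\begin{proof}
By \eqref{eq:parseval}, the even function $A$ has integral $\tr\rho^2\le1$. Taking $X=\rho$ and $Y=D(x)\rho D(x)^\dagger$ in \eqref{eq:parseval} gives $B(x)=K\int A(y)e^{2\pi i[x,y]}dy$. Since $f$ is radial, $\int f(x)e^{2\pi i[x,y]}dx=\hat f(y)$, and Fubini's theorem gives the result.
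\end{proof}

We now show that the existence of a good decoder constrains $B-A$. Let $I_0$ be the modified Bessel function, and define
\[W_{\gamma,N}(x)=e^{-(2N+1)u}I_0(s),\qquad u=\frac{\pi\eta|x|^2}{\gamma},\quad s=2u\sqrt{N(N+1)} .\]
For pure loss, $W_{\gamma,0}(x)=e^{-\pi|x|^2/\lambda}$. In general, restricting $I_0(s)=\frac1\pi\int_0^\pi e^{s\cos\theta}d\theta$ to $\theta\le(1+s)^{-1/2}$ gives
\begin{equation}\label{eq:W}
W_{\gamma,N}(x)\ge\frac{e^{-\pi|x|^2/\lambda}}{6\sqrt{1+s}} .
\end{equation}

\begin{lemma}\label{lem:fid}
If $\Psi$ has error $\eps$ for $\cL_{\gamma,N}$, then $B(x)-A(x)\le4K\eps/W_{\gamma,N}(x)$ for every $x$.
\end{lemma}
\begin{proof}
Fix $x$ and the decoder. The state $\tau_N$ is invariant under unitary changes of the mode basis. We choose the bath modes so that a displacement along $x$ acts only on the first, and write $\tau_N=\sum_mp_m|m\>\<m|$ in their Fock basis. Let $\eps_m$ be the infidelity of the decoded state when the bath starts in $|m\>$. Then $\sum_mp_m\eps_m\le\eps$.

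For fixed $m$, dilate the decoder to an isometry. The final state is pure, and has squared overlap $1-\eps_m$ with some product of $\Phi$ and a unit vector. Thus the state $\psi_{RE}$ of the reference and the environment obeys
\[\|\psi_{RE}-(I/K)\otimes\sigma\|_1\le2\sqrt{\eps_m}\]
for some state $\sigma$. The map $X\mapsto\tr_E[(I\otimes D(x/\sqrt\gamma))X]$ contracts the trace norm. It sends $(I/K)\otimes\sigma$ to a multiple of $I$. By \eqref{eq:bs}, it sends $\psi_{RE}$ to $\chi_mM(x)$, where $\chi_m=\<m|D(-\sqrt{\eta/\gamma}\,x)|m\>$. Since $\|\cdot\|_2\le\|\cdot\|_1$, \eqref{eq:BA} gives
\[|\chi_m|^2\big(B(x)-A(x)\big)\le4K\eps_m .\]

It remains to average over $m$. If the first bath mode has $k$ photons, then $\chi_m=e^{-u/2}L_k(u)$, where $L_k$ is the Laguerre polynomial. The Hille--Hardy formula \cite[\S18.18]{DLMF} gives
\[\sum_mp_m|\chi_m|^2=\sum_{k\ge0}\frac{N^k}{(N+1)^{k+1}}e^{-u}L_k(u)^2=W_{\gamma,N}(x).\qedhere\]
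\end{proof}

\section{Auxiliary weight enumerators}\label{sec:aux}

For qubit codes, the constraint $A_0=1$ excludes the zero solution of the linear program. Here the value $A(0)=1$ contributes nothing to an integral, and the peak of $A$ at the origin can be arbitrarily narrow. We need enumerators whose peak has a guaranteed width.

Choose $0<\gamma_0<\gamma$, and define $\gamma_1$ and $N_1$ by
\begin{equation}\label{eq:split}
(1-\gamma_0)(1-\gamma_1)=1-\gamma,\qquad\gamma_1N_1=\gamma N .
\end{equation}
The adjoint of $\cL_{\gamma,N}$ maps $D(x)$ to $e^{-\pi\gamma(N+1/2)|x|^2}D(\sqrt\eta\,x)$. It follows that $\cL_{\gamma,N}=\cL_{\gamma_1,N_1}\circ\cL_{\gamma_0,0}$. We measure the environment of the first stage in the coherent states. If $U_0$ is the beam splitter of that stage, this defines a probability density $p(z)$ and unit vectors $\Psi_z\in R\otimes\mathcal H$ through
\[\sqrt{p(z)}\,|\Psi_z\>=\<z|_E\,U_0\big(|\Psi\>\otimes|0\>\big).\]

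\begin{definition}
Let $A_z$ and $B_z$ be the enumerators of $\Psi_z$. The \emph{auxiliary weight enumerators} of $\Psi$ are $\bar A=\int p(z)A_z\,dz$ and $\bar B=\int p(z)B_z\,dz$.
\end{definition}

\begin{lemma}\label{lem:aux}
If $\Psi$ has error $\eps$ for $\cL_{\gamma,N}$, then for every $x$,
\[\bar A(x)\ge e^{-2\pi|x|^2/\gamma_0},\qquad0\le\bar B(x)-\bar A(x)\le\frac{4K\eps}{W_{\gamma_1,N_1}(x)} .\]
\end{lemma}
\begin{proof}
Put $y=-\sqrt{(1-\gamma_0)/\gamma_0}\,x$. By \eqref{eq:bs},
\[U_0^\dagger\big(D(x)\otimes D(y)\big)U_0=I\otimes D(x/\sqrt{\gamma_0}),\]
which acts trivially on $\Psi$. Writing $\rho_z=\tr_R\Psi_z$ and using \eqref{eq:coherent}, we get
\[\int p(z)e^{2\pi i[y,z]}\tr(\rho_zD(x))\,dz=e^{-\pi|y|^2/2}\,e^{-\pi|x|^2/(2\gamma_0)}\ge e^{-\pi|x|^2/\gamma_0}.\]
By the Cauchy--Schwarz inequality, the square of the left side is at most $\bar A(x)$. This proves the first claim.

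The state after the first stage is $\int p(z)\Psi_z\,dz$. With the decoder of $\Psi$, the vectors $\Psi_z$ therefore have errors $\eps_z$ for $\cL_{\gamma_1,N_1}$ such that $\int p(z)\eps_z\,dz\le\eps$. The second claim follows by averaging \eqref{eq:BA} and Lemma~\ref{lem:fid}.
\end{proof}

\section{Linear programming bounds for photon loss}\label{sec:lp}

Suppose that a code of infidelity $\eps$ exists. By Lemmas~\ref{lem:mw} and \ref{lem:aux}, the following linear program is then feasible.
\begin{align}
\text{Find }\ &\bar A,\ \bar B\notag\\
\text{subject to }\ &\textstyle\int f\bar B=K\int\hat f\bar A\quad\text{for all radial Schwartz }f,\notag\\
&\bar A(x)\ge e^{-2\pi|x|^2/\gamma_0},\notag\\
&0\le\bar B(x)-\bar A(x)\le4K\eps/W_{\gamma_1,N_1}(x).\label{eq:LP}
\end{align}
No constraint refers to the energy. Weak duality gives the following bound, in which $f_+=\max\{f,0\}$.

\begin{theorem}\label{thm:lp}
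Let $f$ be a nonzero real radial Schwartz function such that $h=K\hat f-f\ge0$. For every $0<\gamma_0<\gamma$, with $\gamma_1$ and $N_1$ as in \eqref{eq:split},
\[\eps^*(n,K)\ \ge\ \frac{\int h(x)\,e^{-2\pi|x|^2/\gamma_0}\,dx}{4K\int f_+(x)/W_{\gamma_1,N_1}(x)\,dx}.\]
\end{theorem}
\begin{proof}
For any code of infidelity $\eps$, the constraints \eqref{eq:LP} give
\[\int h\,e^{-2\pi|x|^2/\gamma_0}\le\int h\bar A=\int f(\bar B-\bar A)\le4K\eps\int\frac{f_+}{W_{\gamma_1,N_1}}.\qedhere\]
\end{proof}

\begin{corollary}\label{cor:lp}
Suppose in addition that $f(x)\le0$ for $|x|\ge d$, and that $h(x)$ is at least a positive multiple of $|x|^2$ near the origin. Then there is a constant $c>0$, independent of $\gamma$, such that
\[\eps^*(n,K)\ge c\,\gamma^{2n+3}e^{-\pi d^2/\lambda}\qquad(0<\gamma<1).\]
\end{corollary}
\begin{proof}
Take $\gamma_0=\gamma^2$. A ball whose radius is a small multiple of $\gamma$ contributes at least $c_1\gamma^{2n+2}$ to the numerator in Theorem~\ref{thm:lp}. We have $(1-\gamma_1)/\gamma_1=1/\gamma$ and $N_1=(1+\gamma)N$. Since $\nu$ is decreasing, the parameter $\lambda_1$ of $\cL_{\gamma_1,N_1}$ obeys $1/\lambda_1\le\nu(N)/\gamma\le1/\lambda+1$. By \eqref{eq:W}, it follows that $W_{\gamma_1,N_1}(x)\ge c_2\sqrt\gamma\,e^{-\pi d^2/\lambda}$ for $|x|\le d$. This ball contains the support of $f_+$, which proves the claim.
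\end{proof}

We will obtain such functions $f$ by rescaling Cohn--Elkies functions.

\begin{corollary}\label{cor:ce}
Let $q=K^{1/n}$, and let $g$ be a Cohn--Elkies function of radius $r$. Suppose that for some $c_0>0$,
\begin{equation}\label{eq:dom}
\hat g(y/q)-g(y)\ge c_0|y|^2\qquad(|y|\le r).
\end{equation}
Then $\eps^*(n,K)\ge c\,\gamma^{2n+3}e^{-\pi r^2/(q\lambda)}$, with $c>0$ independent of $\gamma$.
\end{corollary}
\begin{proof}
For $f(x)=g(\sqrt q\,x)$, we have $h(x)=\hat g(y/q)-g(y)$ with $y=\sqrt q\,x$. This is nonnegative for $|y|\ge r$ by the sign conditions on $g$, and \eqref{eq:dom} covers $|y|\le r$. Apply Corollary~\ref{cor:lp} with $d=r/\sqrt q$.
\end{proof}

Condition \eqref{eq:dom} accounts for degenerate codes, for which $\bar A$ has mass away from the origin in the region where $f$ is positive. To verify it, we need an upper bound on $g$. Let $J_k$ be the Bessel function, and let
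\[\Omega_n(z)=(n-1)!\,(2/z)^{n-1}J_{n-1}(z).\]
Then $\Omega_n(2\pi|x||y|)$ is the average of $e^{2\pi ix\cdot y}$ over the direction of $x\in\mathbb R^{2n}$.

\begin{lemma}\label{lem:upper}
Let $g$ be a Cohn--Elkies function of radius $r$, and let $L\subset\mathbb R^{2n}$ be a lattice with minimum distance $r$ and covolume $V$. Let $\omega\ge0$ be an upper bound for $\Omega_n$ beyond its second positive zero. Then $V\ge1$, and
\[g(y)\le\int_0^1\max\{e^{-\beta v|y|^2},\omega\}\,nv^{n-1}dv,\qquad\beta=\frac\pi n\Big(\frac{n!}{2V-1}\Big)^{1/n}.\]
\end{lemma}
\begin{proof}
Let $S=\sum_{x\in L\setminus0}|g(x)|$. Poisson summation gives
\[\sum_{\xi\in L^*}\hat g(\xi+w)=V\sum_{x\in L}g(x)e^{-2\pi ix\cdot w}.\]
At $w=0$ this yields $1\le V(1-S)$. For every $w$, it then yields $\hat g(w)\le V(1+S)\le2V-1$.

Let $j_1<j_2<\cdots$ be the positive zeros of $\Omega_n$. We have $\Omega_n(z)=\prod_k(1-z^2/j_k^2)$ and $\sum_kj_k^{-2}=1/(4n)$ \cite[\S10.21]{DLMF}. Hence $\Omega_n(z)\le e^{-z^2/(4n)}$ on $[0,j_1]$, and $\Omega_n\le0$ on $[j_1,j_2]$. By Fourier inversion,
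\[g(y)\le\int\hat g(w)\max\{e^{-\pi^2|w|^2|y|^2/n},\omega\}\,dw .\]
Here $\hat g$ is a probability density bounded by $2V-1$, and the other factor is nonincreasing in $|w|$. The integral can only increase if we replace $\hat g$ by the uniform density on the centered ball of volume $1/(2V-1)$. This gives the stated bound.
\end{proof}

\section{The infidelity of GKP codes}\label{sec:gkp}

For $N=0$, the exponent in the next lemma is due to Zheng \emph{et al.} \cite{Zheng}. We give a proof by decoupling \cite{SW} that covers every $N$.

\begin{lemma}\label{lem:gkp}
Let $L\subset\mathbb R^{2n}$ be a symplectic lattice with minimum distance $r$, let $q\ge2$ be an integer, and let $K=q^n$. The GKP codes of $L$, in the limit of large energy, show that
\[\eps^*(n,K)\le4\Big(\sum_{x\in L\setminus0}e^{-\pi|x|^2/(2q\lambda)}\Big)^2 .\]
In particular, $\eps^*(n,K)\le Ce^{-\pi r^2/(q\lambda)}$ with $C$ independent of $\gamma$.
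\end{lemma}
\begin{proof}
For $L=\mathbb Z^{2n}$, the ideal codewords are the tempered distributions
\[c_j(s)=\sum_{m\in j+q\mathbb Z^n}\delta(s-m/\sqrt q),\qquad j\in(\mathbb Z/q\mathbb Z)^n .\]
Poisson summation gives the following identity of forms on Schwartz vectors:
\begin{equation}\label{eq:ideal}
\sum_{j,k}|j\>\<k|\otimes|c_j\>\<c_k|=K^{-1/2}\sum_{x\in L/\sqrt q}U_x\otimes D(x).
\end{equation}
For $x=(a,b)/\sqrt q$, the $(j,k)$ entry of $U_x$ is $e^{\pi i\,b\cdot(a-2j)/q}$ if $j-k\equiv a\pmod q$, and is zero otherwise. Thus each $U_x$ is unitary, and $U_0=I$. A Gaussian unitary carries \eqref{eq:ideal} to any symplectic $L$.

Let $\tau=\tau_M$ for a large number $M$. The Fock coefficients of $c_j$ grow at most polynomially, so we can normalize $\sum_j|j\>\otimes\sqrt\tau|c_j\>$ to a unit vector $\Psi$. Its projector is proportional to
\[\sum_{x\in L/\sqrt q}U_x\otimes\sqrt\tau D(x)\sqrt\tau .\]
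This series converges in trace norm, by \eqref{eq:thermal} and the H\"older bound $\|\sqrt\tau D(x)\sqrt\tau\|_1\le\|\tau^{1/4}D(x)\tau^{1/4}\|_2$.

We next find what the environment receives. Include a purification of the bath in the environment $E$, and let $\cL^c$ be the resulting complementary channel. Purify $\tau$ by a two-mode squeezed vacuum on $S'S$, and send $S$ through the channel to the output $T$. This gives a pure state of $S'TE$, with marginals $\zeta$ on $S'T$ and $\sigma$ on $E$. Write its Schmidt decomposition as $\sum_i\sqrt{p_i}|u_i\>|e_i\>$. Then
\[\cL^c\big(\sqrt\tau D(x)\sqrt\tau\big)=\sigma^{1/4}Y_x\sigma^{1/4},\qquad
Y_x=\sum_{i,j}(p_ip_j)^{1/4}\<u_j|O_x|u_i\>\,|e_i\>\<e_j| .\]
Here $O_x$ is the transpose of $D(x)$ acting on $S'$, which is a displacement of length $|x|$. In particular, $Y_0=\sqrt\sigma$ and $\|Y_x\|_2^2=\tr(\sqrt\zeta O_x\sqrt\zeta O_x^\dagger)$.

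On each pair of modes, $\zeta$ is a Gaussian state with mean photon numbers $M$ and $M'=\eta M+\gamma N$, and with correlation $\sqrt{\eta M(M+1)}$ between the annihilation operators. It is therefore obtained from $\tau_{M_1}\otimes\tau_{M_2}$ by two-mode squeezing with a parameter $\theta$, where
\begin{gather*}
M_1-M_2=M-M',\qquad(M_1+M_2+1)^2=(M+M'+1)^2-4\eta M(M+1),\\
\tanh2\theta=\frac{2\sqrt{\eta M(M+1)}}{M+M'+1}.
\end{gather*}
As $M\to\infty$, these equations give $M_2\to N$ and $\sinh^2\theta\to\eta/\gamma$. Undoing the squeezing turns $O_x$ into two displacements, of lengths $|x|\cosh\theta$ and $|x|\sinh\theta$. By \eqref{eq:thermal},
\[\|Y_x\|_2^2\le e^{-\pi|x|^2\mu_M},\qquad\mu_M=\nu(M_2)\sinh^2\theta\longrightarrow1/\lambda .\]

Put $s=\sum_{x\ne0}\|Y_x\|_2$. We claim that $\eps^*(n,K)\le4s^2$, and may assume that $s<1$. Let $\varsigma=(I/K)\otimes\sigma$ and $Y=K^{-1/2}\sum_xU_x\otimes Y_x$, so that $\|Y-\sqrt\varsigma\|_2\le s$. The input $\Psi$ leaves $RE$ in the state
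\[\psi_{RE}=\varsigma^{1/4}Y\varsigma^{1/4}/\tr(\sqrt\varsigma\,Y).\]
The sandwiched R\'enyi divergence of order $1/2$ is at most that of order $2$, also in infinite dimension \cite{BST}. This gives the first inequality in
\[F(\psi_{RE},\varsigma)\ge\frac{\tr(\sqrt\varsigma\,Y)^2}{\|Y\|_2^2}\ge1-s^2 .\]
The second holds because the angle between $Y$ and the unit vector $\sqrt\varsigma$ has sine at most $s$.

By Uhlmann's theorem, $\Psi$ has error $s^2$. Also $F(\Psi_R,I/K)\ge1-s^2$, so some isometric encoding of $\Phi$ has fidelity at least $1-s^2$ with $\Psi$. The triangle inequality for $\sqrt{1-F}$ proves the claim. Letting $M\to\infty$ gives the first bound of the lemma. The second follows from it for $\lambda\le1$, and from $\eps^*\le1$ for $\lambda>1$.
\end{proof}

\section{Applications}\label{sec:app}

Throughout this section, $N\ge0$ is fixed.

\subsection{Any number of modes}

\begin{theorem}\label{thm:all}
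For all $n\ge1$, $K\ge2$ and $0<\gamma<1$, we have $\eps^*(n,K)>0$. Moreover,
\[\frac{n}{2eK^{1/n}}\le\underline\kappa(n,K)\le\overline\kappa(n,K)\le3n\Big(\frac2K\Big)^{1/n}.\]
For pure loss, we have the explicit bound
\begin{equation}\label{eq:explicit}
\eps^*(n,K)\ge\frac1{24}\Big(\frac\gamma5\Big)^n\exp\Big(-\frac{6n(2/K)^{1/n}}{\lambda}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\alpha=(K/2)^{1/n}\ge1$ and $f(x)=(3n-\pi\alpha|x|^2)e^{-\pi\alpha|x|^2}$. Then
\[K\hat f(x)=(4n+2\pi|x|^2/\alpha)e^{-\pi|x|^2/\alpha},\qquad h(x)\ge ne^{-\pi|x|^2}.\]
Corollary~\ref{cor:lp} applies with $\pi d^2=3n/\alpha$. This gives positivity and the bound on $\overline\kappa$.

For \eqref{eq:explicit}, take $\gamma_0=\gamma/2$ in Theorem~\ref{thm:lp}, so that $W_{\gamma_1,0}(x)=e^{-2\pi|x|^2/\lambda}$. The numerator is at least $n(1+4/\gamma)^{-n}\ge n(\gamma/5)^n$. Since $\int f_+\le3n\alpha^{-n}=6n/K$, the denominator is at most $24n\,e^{6n/(\alpha\lambda)}$.

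For the bound on $\underline\kappa$, apply Lemma~\ref{lem:gkp} with $q=\lceil K^{1/n}\rceil\le2K^{1/n}$ and a lattice with $r^2\ge n/(\pi e)$. Then restrict the code to a $K$-dimensional logical subspace, with projector $Q$. If the logical channel has Kraus operators $G_i$, its infidelity on this subspace is $K^{-1}\sum_i\min_c\|(G_i-cI)Q\|_2^2$. This is at most $q^n/K$ times its infidelity on the whole logical space, so the exponent does not decrease.
\end{proof}

\subsection{Four and twelve modes}

In this subsection, $(n,r^2)$ is $(4,2)$ or $(12,4)$. We take $g$ to be the Cohn--Elkies function of radius $r$ constructed by Viazovska \cite{Via} for $n=4$, and by Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV} for $n=12$.

We first recall their formulas for $\hat g$. For $t>0$, put $p=e^{-\pi t}$. Let $E_2$, $E_4$ and $E_6$ be the Eisenstein series evaluated at $it$. They have the form $1+c\sum_{k\ge1}\sigma_j(k)p^{2k}$, where $\sigma_j$ is the divisor sum and $(c,j)$ is $(-24,1)$, $(240,3)$ and $(-504,5)$, respectively. Put
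\[\Delta=p^2\prod_{k\ge1}(1-p^{2k})^{24},\quad a=\Big(\sum_{k\in\mathbb Z}(-1)^kp^{k^2}\Big)^4,\quad b=\Big(\sum_{k\in\mathbb Z}p^{(k+1/2)^2}\Big)^4,\quad\tilde E=tE_2-\frac6\pi,\]
and define
\begin{align*}
H_4&=\frac{a^3(2a^2+5ab+5b^2)}{120\pi\Delta}-\frac{\pi(\tilde EE_4-tE_6)^2}{2160\Delta},\\
H_{12}&=\frac{a^5(2a^2+7ab+7b^2)}{65520\pi\Delta^2}
+\frac{\pi\big[t^2E_4(25E_4^3-49E_6^2)+48tE_4^2E_6\tilde E+(25E_6^2-49E_4^3)\tilde E^2\big]}{28304640\,\Delta^2}.
\end{align*}
These are the function $\frac\pi{2160}B(t)$ of \cite[Sec.~5]{Via} and the function $B(t)$ of \cite[Sec.~4]{CKMRV}, with all forms written at the argument $it$. Put $P_4=Q_4=0$, and
\[P_{12}(t)=\Big(\frac t{39}-\frac{10}{117\pi}\Big)e^{2\pi t},\qquad
Q_{12}(w)=\frac{(10-3\pi)(2-w)+3}{117\pi^2(2-w)^2}\,e^{\pi(2-w)}.\]
Those papers prove that $H_n\ge0$ on $(0,1]$, that $H_n\ge P_n$ on $[1,\infty)$, and that for $0<w=|y|^2<2$,
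\begin{equation}\label{eq:laplace}
\hat g(y)=\sin^2\Big(\frac{\pi w}2\Big)\Big[\int_0^1H_ne^{-\pi wt}dt+\int_1^\infty(H_n-P_n)e^{-\pi wt}dt+Q_n(w)\Big].
\end{equation}
All three terms in the bracket are nonnegative. We need a quantitative form of this positivity.

\begin{lemma}\label{lem:lower}
For $|y|\le1$, we have $\hat g(y)\ge\ell(|y|^2)$, where
\[\ell(w)=\Big(\frac{\sin(\pi w/2)}{\pi w/2}\Big)^2e^{-5\pi w/4}.\]
\end{lemma}
\begin{proof}
We have $\int_{5/4}^\infty(4t-5)e^{-\pi wt}dt=4e^{-5\pi w/4}/(\pi w)^2$. By \eqref{eq:laplace}, it therefore suffices to show that $H_n-P_n\ge4t-5$ for $t\ge5/4$. In this range, $p\le1/50$ and $tp\le1/40$.

Expand $H_n=\sum_kh_k(t)p^k$, where each $h_k$ is a polynomial of degree at most two. Let $T_n$ be the sum of the terms with $k\ge4$. Multiplying out the series gives
\begin{align*}
H_4&=4t-\frac6\pi-\frac{256}{3\pi}p-\Big(240\pi t^2-1128t+\frac{54}\pi\Big)p^2-\frac{52224}{5\pi}p^3+T_4,\\
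H_{12}-P_{12}&=4t-\frac{205}{39\pi}-\frac{32768}{585\pi}p-\frac{1680\pi t^2-9044t+1360/\pi}{13}\,p^2-\frac{9568256}{1365\pi}p^3+T_{12}.
\end{align*}
In both cases, the terms before $T_n$ sum to at least
\[4t-2-28p-754t^2p^2-3400p^3\ge4t-3.1 .\]

To bound $T_n$, let $\|h_k\|$ be the sum of the absolute values of the coefficients of $h_k$. In each series used above, replace every coefficient by its absolute value, and set $t=1$ and $p=1/10$ as independent variables. The resulting values are bounded as follows.
\[\begin{array}{c|cccccc}
\text{series}&\tilde E&E_4&E_6&1/\Delta&a&b\\\hline
\text{bound}&3.2&3.7&8&128&2.1&1.7
\end{array}\]
Substitute these bounds into the definition of $H_n$, with all signs positive. This shows that $\sum_k\|h_k\|10^{-k}$ is at most $130+74$ for $n=4$, and at most $176+137$ for $n=12$. Both are less than $400$, so
\[|T_n|\le400\,t^2(10p)^4\le1 .\]
Hence $H_n-P_n\ge4t-4.1$, which is enough.
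\end{proof}

\begin{lemma}\label{lem:dom}
The function $g$ satisfies \eqref{eq:dom} for every real $q\ge2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:upper} to the $E_8$ or Leech lattice, with $V=1$. The number $s=\beta r^2$ equals $3.4767\ldots$ for $n=4$ and $5.5384\ldots$ for $n=12$.

We can take $\omega=e^{-s}$. Indeed, the second positive zero of $J_3$ exceeds $9.7$, and $|J_3|<1/2$ \cite{Landau}. Beyond that zero, $\Omega_4<24/9.7^3<0.03<e^{-s}$. The second positive zero of $J_{11}$ exceeds $18$, and $|J_{11}|\le1$. Beyond that zero, $\Omega_{12}<11!/9^{11}<0.002<e^{-s}$.

Let $u=|y|^2\le r^2$. Lemmas~\ref{lem:upper} and \ref{lem:lower} give
\[g(y)\le G(u):=\int_0^1e^{-\beta vu}\,nv^{n-1}dv,\qquad\hat g(y/q)\ge\ell(u/q^2)\ge\ell(u/4),\]
where we used that $\ell$ decreases on $[0,1]$. At the endpoint $u=r^2$,
\[G(r^2)=e^{-s}\sum_{k\ge0}\frac{s^k}{(n+1)\cdots(n+k)}\le\frac{e^{-s}}{1-s/(n+1)} .\]
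For $n=4$, this is less than $0.102$, whereas $\ell(1/2)>0.113$. For $n=12$, it is less than $0.0069$, whereas $\ell(1)>0.0079$.

The function $G$ is log-convex, and $\ell$ is log-concave on $[0,1]$. Thus $\ln\ell(u/4)-\ln G(u)$ is concave on $[0,r^2]$. It vanishes at $0$ and is positive at $r^2$, so it is at least $c'u$ for some $c'>0$. It follows that $\hat g(y/q)-g(y)\ge c'G(r^2)\,u$.
\end{proof}

We can now prove our main result, which implies \eqref{eq:main}.

\begin{theorem}\label{thm:main}
Fix $N\ge0$ and an integer $q\ge2$. There are constants $c,C>0$ such that for all $0<\gamma<1$,
\begin{align*}
c\,\gamma^{11}e^{-2\pi/(q\lambda)}&\le\eps^*(4,q^4)\le Ce^{-2\pi/(q\lambda)},\\
c\,\gamma^{27}e^{-4\pi/(q\lambda)}&\le\eps^*(12,q^{12})\le Ce^{-4\pi/(q\lambda)}.
\end{align*}
The upper bounds come from the GKP codes of the $E_8$ and Leech lattices. The lower bounds hold more generally for every integer $K\ge2^n$, with $q=K^{1/n}$.
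\end{theorem}
\begin{proof}
The lower bounds follow from Corollary~\ref{cor:ce} and Lemma~\ref{lem:dom}. The upper bounds follow from Lemma~\ref{lem:gkp}.
\end{proof}

\subsection{A single mode}

Let $r_*$ be the infimum of the radii of Cohn--Elkies functions on $\mathbb R^2$. The hexagonal lattice gives $r_*^2\ge2/\sqrt3=1.15470\ldots$, and the planar bound computed in \cite{CE} gives $r_*^2<1.1548$. Cohn and Elkies conjectured that $r_*^2=2/\sqrt3$. We do not assume this.

\begin{theorem}\label{thm:one}
For every $K\ge2$,
\[\frac{2\pi}{\sqrt3K}\le\underline\kappa(1,K)\le\overline\kappa(1,K)\le\frac{3.687}K<1.017\cdot\frac{2\pi}{\sqrt3K}.\]
For every $K\ge5$,
\[\overline\kappa(1,K)\le\frac{\pi r_*^2}K<1.0001\cdot\frac{2\pi}{\sqrt3K}.\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:gkp} for the hexagonal lattice. For the upper bounds we use Corollary~\ref{cor:ce}, with $q=K$.

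Put $u=\pi|y|^2$. In the plane, the Fourier transform of $u^ke^{-u}$ is $k!L_k(u)e^{-u}$. Hence the following functions form a Fourier pair:
\[g(y)=\frac{5203+378u+1107u^2-432u^3}{5203}\,e^{-u},\qquad\hat g(y)=\frac{(48u+43)(3u-11)^2}{5203}\,e^{-u}.\]
The first cubic has exactly one positive root by Descartes' rule, and is negative at $u=3.687$. So $g$ is a Cohn--Elkies function with $\pi r^2=3.687$. Since $378+1107u-432u^2<5203/4$, we have $g(y)\le(1+u/4)e^{-u}\le e^{-3u/4}$. The second cubic equals $5203+u(2970-2781u+432u^2)$, so $\hat g(y)\ge e^{-u}$ for $u\le1$. For $K\ge2$ and $|y|\le r$, we conclude that
\[\hat g(y/K)-g(y)\ge e^{-u/4}-e^{-3u/4}.\]
This implies \eqref{eq:dom}, and proves the first upper bound.

Now let $g$ be any planar Cohn--Elkies function with $r^2\le1.155$. Apply Lemma~\ref{lem:upper} to the hexagonal lattice of minimum distance $r$, for which $V=\sqrt3r^2/2$. Then $1\le2V-1<1.001$ and $\beta r^2>3.62$. We can take $\omega=0.31$, because the largest value of $J_0$ beyond its first zero is $0.3001\ldots$. Thus
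\[1-g(y)\ge\int_0^1\min\{1-e^{-\beta v|y|^2},\,0.69\}\,dv .\]
The right side is concave in $|y|^2$ and vanishes at $y=0$. At $|y|=r$, it equals $0.69-(0.69+0.31\ln0.31)/(\beta r^2)>0.59$. Therefore
\[g(y)\le1-0.59|y|^2/r^2\le1-0.51|y|^2\qquad(|y|\le r).\]
Since $0\le1-J_0(z)\le z^2/4$ and $g\le0$ outside the disc of radius $r$, every $w\in\mathbb R^2$ satisfies
\begin{align*}
1-\hat g(w)&=\int g(x)\big(1-J_0(2\pi|x||w|)\big)dx\\
&\le\pi^2|w|^2\int_{|x|\le r}\Big(1-\frac{0.59|x|^2}{r^2}\Big)|x|^2dx
=\pi^3r^4\Big(\frac12-\frac{0.59}3\Big)|w|^2\le12.6|w|^2 .
\end{align*}
Hence $\hat g(y/K)-g(y)\ge(0.51-12.6/K^2)|y|^2$ for $|y|\le r$. For $K\ge5$ this is \eqref{eq:dom}, and so $\overline\kappa(1,K)\le\pi r^2/K$. Letting $r$ decrease to $r_*$ completes the proof.
\end{proof}

For one qubit in one mode under pure loss, Theorem~\ref{thm:one} gives
\[e^{-1.844/\gamma}\le\eps^*(1,2)\le e^{-1.813/\gamma}\]
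for all sufficiently small $\gamma$. For $K\ge5$, it shows that the hexagonal code has exactly the optimal exponent if the planar Cohn--Elkies bound is sharp.

\section{Discussions}\label{sec:disc}

We have shown that a linear program in quantum weight enumerators can determine the best weak-loss exponent among all codes. The step that makes this possible is Lemma~\ref{lem:aux}. At the price of a small fraction of the loss, it supplies a normalization that is independent of the energy. One consequence is that energy cannot replace modes. By \eqref{eq:explicit}, reaching infidelity $\eps$ under a fixed pure-loss channel requires a number of modes that grows at least in proportion to $\ln(1/\eps)$.

Several questions remain open. Theorem~\ref{thm:main} leaves a factor polynomial in $\gamma$, so it does not show that GKP codes minimize the infidelity at a fixed loss probability. For one mode with $K=2,3,4$, our gap is about $1.6\%$. It would close if planar Cohn--Elkies functions with $r^2$ tending to $2/\sqrt3$ were shown to satisfy \eqref{eq:dom} for these $K$. Finally, at fixed $\gamma$ and growing $n$, our normalization costs a factor exponential in $n$. Removing this factor would be a step towards the exact error exponent of the loss channel at unrestricted energy.

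\end{document}
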